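# Visit rates and consistency conditions for Bayesian exploration in approximate dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The offline knowledge gradient (KG) policy explores a Markov decision process using correlated Gaussian beliefs about the value function. We determine how much it explores in finite communicating problems. First, assume a retirement action, bounded value estimates, and a prior in an open set of full measure. Then the number of visits to every state grows at least like $(\log_d n)^{1/4}$, where $\log_d$ is the $d$-fold logarithm and $d$ counts the decisions needed to travel between states. This order is sharp. Counterexamples show that neither boundedness nor the condition on the prior can be dropped. Second, we add a simple safeguard to the policy. For every positive definite prior, without projection or retirement, the safeguarded policy tries every state-action pair infinitely often and learns the value function. When optimal actions are unique, each pair has an explicit positive limiting frequency.

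## 1 Introduction

An approximate dynamic programming (ADP) algorithm learns a value function from the states that it visits. Its own decisions determine those states, so an early error can prevent it from collecting the data that would correct the error. Classical convergence results (Jaakkola et al., 1994; Tsitsiklis, 1994) assume that every state-action pair is tried infinitely often. This can be enforced by randomization, as in Hu et al. (2026). It is less clear whether a policy guided only by the value of information achieves it.

In ranking and selection, the question is well understood. The knowledge gradient (KG) policy is consistent (Frazier et al., 2008, 2009), because information about a frequently sampled alternative loses its value. Under independent beliefs, Ryzhov (2016) derived its limiting sampling ratios, and Li & Gao (2022) gave finite-time bounds. These models have no physical state, and their observations are unbiased. Chen & Ryzhov (2020) developed a consistency theory for approximate Bayesian estimators, with an application to ADP. Our subject is the policy that supplies such an estimator with data.

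The closest work is Ryzhov, Mes, Powell & van den Berg (2015), abbreviated RMPB. Their Theorem 3.1 asserts that offline KG visits every state infinitely often, provided that the problem is communicating, retirement is available, and the prior covariance is nonsingular with no zero entries. The theorem gives no rate, and RMPB leave consistency unresolved. As stated, the theorem is also false (Section 5.1), so a stronger conclusion requires different hypotheses. Our statement numbers and counterexamples refer to the July 2015 manuscript; we have not compared its hypotheses with those of the 2019 journal version.

We contribute three things.

1. For the same policy, with retirement, bounded estimates and almost any prior, we prove a finite-time lower bound on the visits to every state. The rate is an iterated logarithm in general, and polynomial when the estimated action values stay away from ties. Both orders are attained.
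2. We strengthen "every state infinitely often" to infinite sampling of every pair, consistency and, when optimal actions are unique, exact linear visit rates. For a safeguarded policy this needs only communication and a positive definite prior. For the original policy it holds when, in addition, the estimates are bounded and every action can leave the state unchanged.
3. We show that no condition on the prior covariance alone makes the original policy consistent.

Section 2 defines the model and the policies. Section 3 proves the visit rates, and Section 4 treats consistency. Section 5 contains the counterexamples and the matching upper bounds.

## 2 Model and algorithms

### 2.1 The dynamic program

Let $\mathcal S$ be a finite state space and $\mathcal I(s)$ the finite, nonempty set of state-action pairs at $s$. Let $\mathcal I$ be the set of all $M$ pairs. Pair $i$ earns $C(i)$ and leads to state $t$ with probability $P(t|i)$. The discount factor is $\gamma\in(0,1)$.

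The problem may offer a retirement action $\Delta$, which is never taken during training. We put $\mathcal J(s)=\mathcal I(s)\cup\{\Delta\}$ if it does, and $\mathcal J(s)=\mathcal I(s)$ otherwise. Rewards, values and covariances are zero at $\Delta$. For $v\in\mathbb R^{\mathcal I}$, define

$$U_v(s)=\max_{j\in\mathcal J(s)}\{C(j)+\gamma v(j)\},\qquad (Tv)(i)=\sum_tP(t|i)U_v(t).\tag{1}$$

The post-decision value function $V$ is the fixed point of $T$, and $Q=C+\gamma V$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Positive constants $c,K$ may change from line to line.

### 2.2 Correlated beliefs

Fix a prior mean $\bar V^0$, a positive definite covariance $\Sigma^0$, and $\sigma>0$. At time $n$, the algorithm uses the past to choose $i^n\in\mathcal I(S^n)$. It moves to $S^{n+1}$ and observes $\hat v^{n+1}=U_{\bar V^n}(S^{n+1})$. With $e$ the unit vector of $i^n$, it updates

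$$\bar V^{n+1}=\bar V^n+\frac{\hat v^{n+1}-\bar V^n(i^n)}{\sigma^2+e^T\Sigma^ne}\Sigma^ne,\qquad \Sigma^{n+1}=\Sigma^n-\frac{\Sigma^nee^T\Sigma^n}{\sigma^2+e^T\Sigma^ne}.\tag{2}$$

This is the recursion of RMPB. We do not assume that the observations are Gaussian or unbiased. In the *truncated* variant, $\hat v^{n+1}$ is clipped to $[-B_0,B_0]$, where $\|C\|/(1-\gamma)\le B_0<\infty$. Results apply to both variants unless we say otherwise.

Let $N^n(i)$ and $N^n(s)$ count the times $m<n$ with $i^m=i$ and $S^m=s$, respectively, and put $u^n(i)=1+N^n(i)$. Let $y^n(i)$ be the average of the observations obtained from $i$, or $\bar V^0(i)$ if there are none. For a count vector $N$, set

$$A=\sigma^2(\Sigma^0)^{-1},\quad D_N=\operatorname{diag}(N),\quad G_N=(A+D_N)^{-1},\quad \Pi_N=G_ND_N=I-G_NA.$$

By the Sherman–Morrison formula, (2) adds $\sigma^{-2}ee^T$ to $(\Sigma^n)^{-1}$ and adds $\sigma^{-2}\hat v^{n+1}e$ to $(\Sigma^n)^{-1}\bar V^n$. Therefore

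$$\Sigma^n=\sigma^2G_{N^n},\qquad \bar V^n=\bar V^0+\Pi_{N^n}(y^n-\bar V^0).\tag{3}$$

Let $E$ be the random set of pairs chosen infinitely often, and $F=\mathcal I\setminus E$. Let $J^n(i,t)$ count the times $m<n$ with $i^m=i$ and $S^{m+1}=t$. By the strong law, almost surely (a.s.) $J^n(i,t)/N^n(i)\to P(t|i)$ for all $i\in E$. Since $|U_{\bar V^n}(t)-U_v(t)|\le\gamma\|\bar V^n-v\|$, on this event

$$\limsup_n|y^n(i)-(Tv)(i)|\le\gamma\limsup_n\|\bar V^n-v\|,\qquad i\in E.\tag{4}$$

Without truncation, (4) holds simultaneously for all $v$. With truncation it holds for $v=V$, because $|U_V|\le B_0$.

### 2.3 The knowledge gradient and its safeguard

Write $\bar Q^n=C+\gamma\bar V^n$ and $b_i^n(j)=\gamma\Sigma^n(j,i)/\sqrt{\sigma^2+\Sigma^n(i,i)}$. With $Z$ standard normal, the value of observing $i$ for the decision at state $t$ is

$$\nu^n(i,t)=\mathbb E_Z\max_{j\in\mathcal J(t)}\{\bar Q^n(j)+b_i^n(j)Z\}-\max_{j\in\mathcal J(t)}\bar Q^n(j).$$

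The *offline KG policy* of RMPB maximizes $\nu^n(i)=\sum_tP(t|i)\nu^n(i,t)$ over $\mathcal I(S^n)$. Ties are broken arbitrarily.

For fixed $\kappa\in(0,1]$, the *safeguarded policy* maximizes the same score subject to

$$\nu^n(i,S^n)\ge\kappa\max_{k\in\mathcal I(S^n)}\nu^n(k,S^n).\tag{5}$$

Setting $\kappa=0$ would recover offline KG. The idea of valuing information for the decision at the current state goes back to Dearden et al. (1998).

## 3 Visit rates of offline KG

We state three assumptions and three preliminary results before the main theorem.

**Assumption 3.1.** The prior is *persistent*: for some $c>0$, all $N\in\mathbb Z_{\ge0}^{\mathcal I}$ and all $i\ne j$,
$$|G_N(i,j)|\ge\frac{c}{(1+N_i)(1+N_j)}.$$

RMPB require nonzero covariances only at $N=0$. Persistence also prevents observations of other pairs from cancelling a covariance. We show below that almost every prior is persistent.

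**Assumption 3.2.** The problem is *communicating*: the graph with an edge $s\to t$ whenever $P(t|i)>0$ for some $i\in\mathcal I(s)$ is strongly connected.

This is equivalent to the reachability assumption of RMPB. Call $s$ a *decision state* if $|\mathcal I(s)|\ge2$. The *depth* $d$ is the least positive integer such that any state can be reached from any other by a path in which at most $d$ edges leave decision states.

**Assumption 3.3.** Retirement is available in every state.

This is also assumed by RMPB. Our first result describes the posterior covariance.

**Proposition 3.1.**

1. *For every prior, uniformly in $N$ and $j\ne i$,*
$$\frac{c}{1+N_i}\le G_N(i,i)\le\frac{K}{1+N_i},\qquad |G_N(i,j)|\le\frac{K}{(1+N_i)(1+N_j)},$$
*and $N_iG_N(i,i)\to1$ as $N_i\to\infty$.*
2. *On every sample path, $\Sigma^n$ converges to a matrix $\Sigma^\infty$. Its rows in $E$ vanish, and its $F\times F$ block is positive definite.*
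3. *Persistent priors form an open set of full Lebesgue measure. They include all priors for which every off-diagonal entry of $A$ is negative. If a linear space of symmetric matrices contains one persistent $A$, then almost every positive definite $A$ in that space is persistent.*

**Proof:** Put $\tau_i=1/(1+N_i)$, $\Theta=\operatorname{diag}(\tau)$ and $\tilde A=A-I$. Then

$$G_N=\Theta^{1/2}H^{-1}\Theta^{1/2},\qquad H=I-\Theta+\Theta^{1/2}A\Theta^{1/2}.$$

For all $\tau\in[0,1]^M$, the eigenvalues of $H$ lie between $\min\{1,\lambda_{\min}(A)\}$ and $\max\{1,\lambda_{\max}(A)\}$. Thus $G=G_N$ extends continuously to this cube. The diagonal bounds and statement 2 follow.

From $G=\Theta-\Theta\tilde AG=\Theta-G\tilde A\Theta$ we obtain

$$G=\Theta+\Theta\rho\Theta,\qquad \rho=\tilde AG\tilde A-\tilde A.$$

The matrix $\rho$ is jointly continuous in $(\tau,A)$ and hence bounded in $\tau$. This completes statement 1.

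Persistence is equivalent to $\rho_{ij}\ne0$, for all $i\ne j$, throughout the compact countable set $\{0,1,\frac12,\frac13,\dots\}^M$. Compactness makes this an open condition on $A$. For fixed $\tau$, each $\rho_{ij}$ is rational in $A$. On a linear space containing a persistent matrix, none of these countably many functions vanishes identically. The union of their zero sets is therefore null in that space.

Finally, suppose that the off-diagonal entries of $A$ are negative. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence, for $i\ne j$,

$$(A_{ii}+N_i)G_N(i,j)=\sum_{k\ne i}|A_{ik}|G_N(k,j)\ge|A_{ij}|G_N(j,j),$$

which gives persistence. In particular, the preceding argument applies to the space of all symmetric matrices. Matrix inversion preserves open sets and null sets, so the conclusion transfers from $A$ to $\Sigma^0$. $\square$

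We next estimate the KG factors. For $g\ge0$, let

$$\psi(b,g)=\mathbb E(bZ-g)^+=|b|f(-g/|b|),\qquad f(z)=z\Phi(z)+\phi(z),$$

where $\Phi,\phi$ are the standard normal distribution function and density, and $\psi(0,g)=0$. Both $\psi$ and $\psi/|b|$ are nondecreasing in $|b|$ and nonincreasing in $g$. The standard facts $0<f(-z)\le\phi(z)$ for $z\ge0$ and $f(-z)\sim\phi(z)/z^2$ as $z\to\infty$ give

$$c|b|e^{-g^2/b^2}\le\psi(b,g)\le|b|e^{-g^2/(2b^2)}.\tag{6}$$

Let $j^*$ maximize $\bar Q^n$ on $\mathcal J(t)$, and put $g_j=\bar Q^n(j^*)-\bar Q^n(j)$. Subtracting the line of $j^*$ inside the expectation that defines $\nu^n(i,t)$ gives

$$\max_{j}\psi\big(b_i^n(j)-b_i^n(j^*),g_j\big)\le\nu^n(i,t)\le\sum_{j\ne j^*}\psi\big(b_i^n(j)-b_i^n(j^*),g_j\big).\tag{7}$$

Denote the smallest and largest of the $g_j$, $j\ne j^*$, by $g^n(t)$ and $\bar g^n(t)$.

**Proposition 3.2.** *Suppose that Assumption 3.3 holds. Let $w=u^n(i)$ if $i\in\mathcal I(t)$, and $w=u^n(i)\min_{j\in\mathcal I(t)}u^n(j)$ otherwise. Then*
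$$\nu^n(i,t)\le (K/w)\exp\{-c\,g^n(t)^2w^2\}.$$
*If $i\in\mathcal I(t)$ or the prior is persistent, then also*
$$\nu^n(i,t)\ge (c/w)\exp\{-K\,\bar g^n(t)^2w^2\}.$$
*The constants depend only on $\Sigma^0,\sigma,\gamma$.*

**Proof:** Let $\beta=\max_{j\in\mathcal I(t)}|b_i^n(j)|$. Proposition 3.1 gives $\beta\le K/w$. Under either additional condition, $\beta\ge c/w$. Since $b_i^n(\Delta)=0$, the largest absolute slope difference in (7) lies between $\beta/2$ and $2\beta$. Thus
$$\psi(\beta/2,\bar g^n(t))\le\nu^n(i,t)\le M\psi(2\beta,g^n(t)),$$
and (6) applies. $\square$

The lower bound is useful when the estimates stay bounded. Define $\mathcal B=\{\sup_n\|\bar V^n\|<\infty\}$ and $L=\sup_N\|\Pi_N\|$. By Proposition 3.1, $L$ is finite.

**Proposition 3.3.** *Under any policy, $\|\bar V^n\|$ has a deterministic bound if observations are truncated or if $\gamma L<1$. If $A$ is strictly diagonally dominant, then $L\le1$.*

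**Proof:** We have $\|\bar V^n\|\le K+L\|y^n\|$ by (3), and

$$\|y^{n+1}\|\le\max\{\|y^n\|,|\hat v^{n+1}|\}.\tag{8}$$

This settles the truncated case. If $\gamma L<1$, then $|\hat v^{n+1}|\le K+\gamma L\|y^n\|$, and induction gives $\|y^n\|\le\max\{\|y^0\|,K/(1-\gamma L)\}$.

For the last claim, let $z=\Pi_Ny$ and choose $i$ with $|z_i|=\|z\|$. Row $i$ of $(A+D_N)z=D_Ny$ gives $(N_i+A_{ii}-\sum_{j\ne i}|A_{ij}|)\|z\|\le N_i\|y\|$. Hence $\|z\|\le\|y\|$. $\square$

In the main theorem, $\exp_d$ and $\log_d$ denote $d$-fold iterates. The proof compares each action, at the last time it was chosen, with an action leading toward a rarely visited state.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, offline KG has the following properties.*

1. *For each $B<\infty$ there is a constant $K$, depending on $B$, the problem, $\Sigma^0$ and $\sigma$, such that for every $\eta\in(0,1)$, with probability at least $1-\eta$,*
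$$n\le\exp_d\Big(K\big[N^n(s)+\log(e/\eta)\big]^4\Big)$$
*for all states $s$ and all $n$ with $\max_{m\le n}\|\bar V^m\|\le B$.*
2. *Almost surely on $\mathcal B$, every state satisfies $\liminf_n N^n(s)/(\log_dn)^{1/4}>0$.*
3. *Almost surely on $\mathcal B\cap\{\liminf_n\min_tg^n(t)>0\}$, every state satisfies $\liminf_nN^n(s)/n^{2^{-d}}>0$.*

**Proof:** Let $p$ be the smallest positive transition probability. If $P(t|i)>0$, then $\exp\{pN^n(i)/2-J^n(i,t)\}$ is a supermartingale, because $1-p(1-e^{-1})\le e^{-p/2}$. By Ville's inequality, a nonnegative supermartingale started at 1 ever reaches $M^2/\eta$ with probability at most $\eta/M^2$.

There are at most $M^2$ such $(i,t)$, and $J^n(i,t)\le N^n(t)+1$. Put $x_n(t)=N^n(t)+\log(e/\eta)\ge1$. With probability at least $1-\eta$, we therefore have

$$u^n(i)\le Kx_n(t)\quad\text{for all } n \text{ and all } i,t \text{ with } P(t|i)>0.\tag{9}$$

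Work on this event and fix $n$ as in statement 1. Consider an edge $s\to t$ realized by $i\in\mathcal I(s)$. If $s$ has only one action, (9) gives $x_n(s)\le Kx_n(t)$.

Suppose instead that $s$ is a decision state. At all times $m\le n$, the quantity $w$ for $(i,t)$ is at most $Kx_n(t)^2$, and $\bar g^m(t)\le2(\|C\|+B)$. Proposition 3.2 gives $\nu^m(i)\ge\exp\{-Kx_n(t)^4\}$.

Take $k\in\mathcal I(s)$ with $N^n(k)\ge1$, and let $m<n$ be the last time it was chosen. Then $u^m(k)=N^n(k)$ and $\nu^m(k)\ge\nu^m(i)$. Therefore

$$\exp\{-Kx_n(t)^4\}\le\frac{K}{N^n(k)}\exp\Big\{-c\min_{t'}g^m(t')^2N^n(k)^2\Big\}.\tag{10}$$

Dropping the last exponential and summing the resulting bounds on $N^n(k)$ gives $x_n(s)\le\exp\{Kx_n(t)^4\}$.

Some state has at least $n/|\mathcal S|$ visits. Join it to the target state by a path that leaves at most $d$ decision states, and compose the edge bounds backward from the target. For $r\ge1$ and $K,K'\ge1$, there is a $K''$ with $K[\exp_r(K'x^4)]^4\le\exp_r(K''x^4)$ for all $x\ge1$. Thus each decision state adds one exponential, and other edges change only the constant. This proves statement 1. Letting $B\uparrow\infty$ and $\eta\downarrow0$ along sequences proves statement 2.

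For statement 3, choose $m_0$ and $g>0$, depending on the path, with $\min_tg^m(t)\ge g$ for $m\ge m_0$. In (10), either $m<m_0$ and $N^n(k)\le m_0$, or $N^n(k)\le Kx_n(t)^2/g$. Hence $x_n(s)\le Kx_n(t)^2$ at decision states, with a random constant independent of $n$. Composition gives $n\le Kx_n(s)^{2^d}$ for every $s$. $\square$

When $\gamma L<1$, the polynomial bound is the generic case.

**Corollary 3.1.** *Fix all data except $\gamma$. Suppose that Assumptions 3.1–3.3 hold, observations are not truncated, and the rewards $C(j)$, $j\in\mathcal J(s)$, are distinct at each state. For all but countably many $\gamma$ with $\gamma L<1$, offline KG satisfies $\liminf_nN^n(s)/n^{2^{-d}}>0$ a.s. for every $s$.*

**Proof:** The estimates are bounded, and $\Pi_{N^n}\to\Pi$ with $\|\Pi\|\le L$. Let $\tilde Tv$ agree with $Tv$ on $E$ and with the final values of $y^n$ on $F$. The map $v\mapsto\bar V^0+\Pi(\tilde Tv-\bar V^0)$ is a contraction with modulus $\gamma L$. Let $v^*$ be its fixed point. By (3) and (4),
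$$\limsup_n\|\bar V^n-v^*\|\le\gamma L\limsup_n\|\bar V^n-v^*\|,$$
so $\bar V^n\to v^*$. It remains to exclude ties in $C+\gamma v^*$.

Assign to each path a pattern consisting of:

- the set $E$;
- the states, chosen pairs and maximizers defining the observations, up to the last observation from $F$;
- a maximizer of $C+\gamma v^*$ at each state.

There are countably many patterns. The gains in (2) do not involve $\gamma$. A pattern therefore determines $\Pi$, and it determines the final averages on $F$ as polynomials in $\gamma$. It turns the fixed-point equation into $v^*=q(\gamma)+\gamma Xv^*$, where $q$ is a polynomial vector and $X$ is a constant matrix with $\|X\|\le L$.

For distinct $j,j'\in\mathcal J(s)$, the difference $C(j)-C(j')+\gamma(v^*(j)-v^*(j'))$ is thus a rational function of $\gamma$ determined by the pattern. It is nonzero at $\gamma=0$, so it has finitely many zeros. Exclude these zeros for all patterns and apply statement 3 of Theorem 3.1. $\square$

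## 4 Extension to consistency and linear visit rates

We now drop Assumptions 3.1 and 3.3. The key property of the safeguard is that an abandoned action cannot remain greedy. This keeps extrapolated values from feeding back into the observations.

**Proposition 4.1.** *Under any policy satisfying (5), $\bar V^n$ is bounded on every sample path.*

**Proof:** Fix a path. For large $n$ we have $i^n\in E$, and so $\varepsilon_n=2\max_j|b^n_{i^n}(j)|\to0$. We first show that, for large $n$, no maximizer of $\bar Q^n$ on $\mathcal J(S^n)$ belongs to $F$.

Suppose that $j^*\in F$ is such a maximizer, and put $s=S^n$. For each other $j\in\mathcal J(s)$, Proposition 3.1 gives

$$[\Sigma^\infty(j^*,j^*)-\Sigma^\infty(j,j^*)]+[\Sigma^\infty(j,j)-\Sigma^\infty(j^*,j)]>0.$$

The second bracket is zero if $j=\Delta$. Hence, for large $n$, some $i\in\{j^*,j\}\cap\mathcal I(s)$ has $|b_i^n(j)-b_i^n(j^*)|\ge c_0$, where $c_0>0$ depends only on the path.

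Put $\Lambda=\max_{i\in\mathcal I(s)}\nu^n(i,s)$. By (7), $\Lambda\ge\psi(c_0,g_j)$ for every $j\ne j^*$. Taking $j=i^n$ shows that $\Lambda>0$. Once $\varepsilon_n\le c_0$, the upper bound in (7) and the monotonicity of $\psi/|b|$ give

$$\nu^n(i^n,s)\le\sum_{j\ne j^*}\psi(\varepsilon_n,g_j)\le M\frac{\varepsilon_n}{c_0}\Lambda.$$

This contradicts (5) for large $n$, whatever the size of the gaps $g_j$.

Now let $Y_n=\|y^n\|$. By (3), $\|\bar V^n\|\le K(1+Y_n)$ and $\bar V^n-y^n=-G_{N^n}A(y^n-\bar V^0)$. The rows and columns of $G_{N^n}$ in $E$ tend to zero. Together with (2), this gives

$$\max_{i\in E}|\bar V^n(i)|\le Y_n+o(1+Y_n),\qquad\|\bar V^{n+1}-\bar V^n\|=o(1+Y_n).$$

Let $j$ maximize $\bar Q^{n+1}$ on $\mathcal J(S^{n+1})$. For large $n$ we have $j\notin F$. Also, $U_{\bar V^n}(S^{n+1})$ differs from $\bar Q^n(j)$ by at most $2\|\bar V^{n+1}-\bar V^n\|$. Thus, eventually,

$$|\hat v^{n+1}|\le\|C\|+\gamma Y_n+o(1+Y_n)\le K+\tfrac{1+\gamma}{2}Y_n.$$

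By (8), $Y_n$ is bounded, and hence so is $\bar V^n$. $\square$

If $Q$ has a unique maximizer on each $\mathcal J(s)$, define for $i\in\mathcal I(s)$

$$\delta(i)=\Big|Q(i)-\max_{j\in\mathcal J(s)\setminus\{i\}}Q(j)\Big|,\qquad\pi(i)=\frac{1/\delta(i)}{\sum_{k\in\mathcal I(s)}1/\delta(k)}.$$

At a state with one action, put $\pi(i)=1$. Under Assumption 3.2, the randomized policy $\pi$ induces an irreducible chain. Let $\mu$ be its stationary distribution.

**Theorem 4.1.** *Suppose that Assumption 3.2 holds and $\Sigma^0$ is any positive definite matrix. Consider either*

*(a) the safeguarded policy, with any $\kappa\in(0,1]$; or*

*(b) offline KG, in a problem with $P(s|i)>0$ for all $s$ and $i\in\mathcal I(s)$.*

*The following hold a.s. in case (a), and a.s. on $\mathcal B$ in case (b). Every pair is chosen infinitely often, and $\bar V^n\to V$. If $Q$ has a unique maximizer on each $\mathcal J(s)$, then*

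$$\lim_{n\to\infty}\frac{N^n(i)}n=\mu(s)\pi(i)>0,\qquad s\in\mathcal S,\ i\in\mathcal I(s).$$

**Proof:** By Proposition 4.1, the estimates are bounded in both cases.

*Infinite sampling.* Suppose that a state $s$ is visited infinitely often and has a pair $i\in F$. It also has a pair $k\in E$, and $b_i^n(i)-b_i^n(k)$ has a positive limit. At least one of these two slopes differs from the greedy slope by half their difference or more. The gaps are bounded, so (7) gives $\liminf_n\nu^n(i,s)>0$.

On the other hand, $\nu^n(k',t)\to0$ for every $k'\in E$ and every $t$. In case (a), this contradicts (5) at late visits to $s$. In case (b), it contradicts the choice rule, since $\nu^n(i)\ge P(s|i)\nu^n(i,s)$.

Thus all pairs at infinitely visited states belong to $E$. By the strong law, all their successors are visited infinitely often. Assumption 3.2 now gives $E=\mathcal I$.

*Consistency.* This step is the usual contraction argument. Since $\Pi_{N^n}\to I$, equations (3) and (4) give $\limsup_n\|\bar V^n-V\|\le\gamma\limsup_n\|\bar V^n-V\|<\infty$. Hence $\bar V^n\to V$.

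*Frequencies.* We compare the logarithms of the KG factors, following the idea of Ryzhov (2016). By Proposition 3.1,

$$b_i^n(i)\sim\gamma\sigma/N^n(i),\qquad b_i^n(j)=o(1/N^n(i))\quad(j\ne i).$$

At every state, the greedy action is eventually optimal, and the gaps of the other actions have positive limits. Let $s$ be a decision state and $i\in\mathcal I(s)$. If $i$ is not optimal, only the term $j=i$ in (7) has a slope difference of order $1/N^n(i)$. If $i$ is optimal, all terms $j\ne i$ have absolute slope differences asymptotic to $\gamma\sigma/N^n(i)$, and the smallest gap dominates. Since $-\log f(-z)\sim z^2/2$, in both situations

$$-\log\nu^n(i,s)\sim\frac{\delta(i)^2N^n(i)^2}{2\gamma^2\sigma^2}.\tag{11}$$

For $t\ne s$, all slopes are $o(1/N^n(i))$, so $-\log\nu^n(i,t)/N^n(i)^2\to\infty$. In case (b), therefore, (11) also holds for $\nu^n(i)$.

Under either policy, choosing $k$ at $s$ at a late time $m$ thus requires
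$$\delta(k)N^m(k)\le(1+o(1))\,\delta(i)N^m(i)\quad\text{for all } i\in\mathcal I(s).$$
Apply this at the last choice of $k$ before $n$, where $N^m(k)=N^n(k)-1$ and $N^m(i)\le N^n(i)$. Interchanging $i$ and $k$ shows that $\delta(k)N^n(k)\sim\delta(i)N^n(i)$. Hence $N^n(i)/N^n(s)\to\pi(i)$.

Finally, $N^n(t)=\sum_iJ^n(i,t)+O(1)=\sum_iP(t|i)N^n(i)+o(n)$. Every limit point of $(N^n(s)/n)_s$ is therefore stationary under $\pi$, and equals $\mu$. $\square$

Case (a) uses only (5), which does not involve $P$. It therefore remains valid when the score $\nu^n(i)$ is estimated by simulation. In case (b), the restriction to $\mathcal B$ disappears under either condition of Proposition 3.3.

## 5 Examples

All problems in this section satisfy Assumptions 3.2 and 3.3. We use offline KG without truncation.

### 5.1 The hypotheses of Theorem 3.1 cannot be dropped

Both examples here satisfy every hypothesis of Theorem 3.1 of RMPB and violate its conclusion.

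**Proposition 5.1.** *Offline KG can miss a state even when the estimates are bounded and $\Sigma^0$ is positive definite with positive entries.*

**Proof:** At the initial state $s$, pair $k$ stays and earns 0, while pair $i$ moves to $t$ and earns $-1$. At $t$, pairs $j_1,j_2$ return to $s$ and earn $2/\gamma$. Let $\bar V^0=0$.

Use the kernel $\exp(-\alpha\|z-z'\|_2^2)$, $\alpha>0$, suggested by RMPB. Place $k$ at the origin of $\mathbb R^3$ and the other pairs at the three unit vectors. Put $r=e^{-\alpha}$.

While only $k$ is chosen, all observations and estimates are zero. Writing $v_n=\Sigma^n(k,k)$, we have

$$\Sigma^n(i,j_1)=\Sigma^n(i,j_2)=r^2v_n,\qquad\Sigma^n(i,i)=1-r^2+r^2v_n\ge v_n.$$

At $s$, both $k$ and $\Delta$ are greedy, so $\nu^n(k)\ge\phi(0)b_k^n(k)$. At $t$, the lines of $j_1$ and $j_2$ coincide, so $\nu^n(i)\le\phi(0)b_i^n(j_1)\le r^2\phi(0)b_k^n(k)$. Hence $k$ is chosen forever. $\square$

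Here $\Sigma^\infty(i,j_1)=0$, contrary to Proposition 3.1(2) of RMPB. The next example has a different cause. Extrapolation makes the estimates diverge, as in Tsitsiklis & Van Roy (1996), while a lasting near-tie keeps the policy from escaping.

**Proposition 5.2.** *Offline KG can miss a state under a persistent prior, with $\|\bar V^n\|\to\infty$.*

**Proof:** Take $\sigma=1$, $\gamma=1/2$, zero rewards, and states 1, 2, 3, starting from 1. At $r\in\{1,2\}$, pair $k_r$ leads to $3-r$, and two *exits* $a_r,a_r'$ lead to 3. The only pair at 3, called $j$, leads to 1.

*The prior.* Listing $k_1,k_2$ first, write

$$\Sigma^0=\begin{pmatrix}\Gamma&\Gamma W^T\\W\Gamma&R+W\Gamma W^T\end{pmatrix},\tag{12}$$

where $\Gamma,R$ are positive definite. Let $h=(1,1,4,4,4,4,4)^T$. The rows of $W$ all sum to 4 exactly when the last five entries of $Ah$ vanish. This is a linear condition on $A$.

The condition holds for $A=\operatorname{diag}(23,23,\frac{11}2,\dots,\frac{11}2)-\mathbf 1\mathbf 1^T$. This matrix is positive definite, because $\frac2{23}+\frac{10}{11}<1$, and its off-diagonal entries are negative. By Proposition 3.1, persistent priors are dense among those satisfying the condition.

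For any large $q_0$, we can therefore choose a persistent prior with the following properties:

- Row $l$ of $W$ is $(2+\omega_l,2-\omega_l)$, where $|\omega_l|<\frac14$ and $\omega_{a_r}-\omega_{a'_r}>\frac14$.
- The entries of $\Gamma^{-1}-q_0I$ have modulus below 1.
- $|R(l,j)|<1/q_0$ for every exit $l$.

Set $\bar V^0=q_0h$. All constants below are independent of $q_0$ and of this choice of prior.

*The estimates.* Consider the path that alternates between $k_1$ and $k_2$, and put $q=q_0+\lfloor n/2\rfloor$. Then $\Sigma^n$ has the form (12), with the same $W,R$ and with $\Gamma$ replaced by $q^{-1}I+O(q^{-2})$. The last five estimates equal $W$ times the first two, which we write as $(x+z,x-z)$. Thus $\bar Q^n(l)=2x+\omega_lz$ for the last five pairs. When $x>0$ and $|z|\le x$, an exit is greedy at states 1 and 2.

Start a round of two steps with $|z|\le x/2$. The two differences $\hat v^{n+1}-\bar V^n(i^n)$ are
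$$x+(\omega-1)z\qquad\text{and}\qquad x+(\omega'+1)z+O(x/q),$$
for some $|\omega|,|\omega'|<\frac14$. Each is multiplied by a gain vector $q^{-1}e+O(q^{-2})$. For large $q_0$, the values after the round therefore satisfy

$$x'\ge\Big(1+\frac1{2q}\Big)x,\qquad|z'|\le\Big(1-\frac3{4q}\Big)|z|+\frac{K_0x}{q^2},$$

with an absolute constant $K_0$. If $|z|\le4K_0x/q$, then

$$|z'|\le\frac{4K_0x}q\Big(1-\frac1{2q}\Big)\le\frac{4K_0x'}{q+1},\qquad\frac{x'^2}{q+1}\ge\frac{x^2}q.$$

Initially $x=q_0$ and $z=0$, so this induction applies once also $q_0\ge8K_0$. A single step changes $x$ and $z$ by $O(x/q)$. Hence $|z|\le Kx/q$ and $x^2\ge q$ at every time, and the estimates diverge.

*The decisions.* At the successor of $k_r$, one of the two exits is greedy. Their estimated values differ by at most $Kx/q$, and their slopes $b^n_{k_r}$ differ by at least $c/q$. By (6) and (7),

$$\nu^n(k_r)\ge(c/q)e^{-Kx^2}\ge e^{-K'x^2}.$$

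For an exit $l$, we have $|b_l^n(j)|\le K/q_0$ and $\bar Q^n(j)\ge x$. Thus $\nu^n(l)\le e^{-cq_0^2x^2}$. For large $q_0$, offline KG follows the alternating path forever. $\square$

### 5.2 The rates are sharp

**Proposition 5.3.** *For each $d\ge1$ there are two problems of depth $d$, each with a state $t$, such that the following holds for $\bar V^0=0$ and every persistent prior. The estimates are bounded in both problems. In the first, $N^n(t)=O((\log_dn)^{1/4})$ a.s. In the second, $g^n\equiv1$ and $N^n(t)=O(n^{2^{-d}})$ a.s.*

**Proof:** Use states $s_r,t_r,z_r$ for $r=1,\dots,d$, starting from $s_1$. At $s_r$, pair $i_r$ leads to $t_r$, and pair $k_r$ leads to $s_r$ or $z_r$ with equal probabilities. The only action at $z_r$ leads to $s_1$. The only action at $t_r$ leads to $s_{r+1}$, where $s_{d+1}=s_1$. The depth is $d$, and we take $t=t_d$.

All rewards are $-1$, except that the actions at the $z_r$ earn 0 in the first problem. Retirement makes every observation zero, so $\bar V^n\equiv0$.

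Whenever $S^m=s_r$, we have $N^m(t_r)=N^m(i_r)$ and $N^m(z_r)\le N^m(k_r)$. Proposition 3.2 gives $\nu^m(i_r)\le K\exp\{-cu^m(i_r)^4\}$. In the first problem, the tie at $z_r$ gives $\nu^m(k_r)\ge c/u^m(k_r)^2$. In the second, the transition to $s_r$ gives $\nu^m(k_r)\ge\exp\{-Ku^m(k_r)^2\}$. Comparing at the last choice of $i_r$ before $n$, we obtain, respectively,

$$N^n(i_r)^4\le K\log(2+N^n(k_r))\qquad\text{and}\qquad N^n(i_r)^2\le K(1+N^n(k_r)).$$

We have $N^n(k_1)\le n$. For $r\ge2$, each visit to $z_r$ requires a new use of $i_{r-1}$. Thus (9) gives $N^n(k_r)=O(1+N^n(i_{r-1}))$ a.s. Induction on $r$ and the bound $N^n(t_d)\le N^n(i_d)$ finish the proof. $\square$

### 5.3 No prior covariance guarantees consistency

**Proposition 5.4.** *There is a two-state, three-pair transition law with the following property. For every positive definite $\Sigma^0$ and every $\eta>0$, some rewards and prior mean make offline KG inconsistent, with bounded estimates, with probability at least $1-\eta$.*

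**Proof:** At the initial state $s$, pair $k$ earns $-1$ and leads to $s$ or $t$ with equal probabilities. Pair $i$ earns 1 and leads to $t$. The only pair $j$ at $t$ earns $-\lambda<0$ and returns to $s$. Set $\bar V^0(i)=-2/\gamma$ and $\bar V^0(k)=\bar V^0(j)=0$.

Consider the random path that never uses $i$. All its observations are zero, so $\bar V^n\equiv\bar V^0$. By the strong law, $\xi=\inf_nu^n(j)/u^n(k)>0$ a.s., and $\xi$ does not depend on $\lambda$. Proposition 3.2 gives

$$\nu^n(k)\ge\exp\{-Ku^n(k)^2\},\qquad\nu^n(i)\le K\exp\{-c\lambda^2\xi^2u^n(k)^2\},$$

with constants independent of $\lambda$. Offline KG therefore follows this path whenever $\lambda\xi$ exceeds a fixed constant. This has probability at least $1-\eta$ for large $\lambda$. On that event, $\bar V^n(i)=-2/\gamma$ for all $n$, whereas $V(i)\ge0$. $\square$

## 6 Conclusion

Under retirement, persistence and bounded estimates, offline KG reaches every state of a finite communicating problem, but the sharp guarantee deteriorates rapidly with depth. Visiting every state is also insufficient for learning the value function. Requiring each action to carry a fixed fraction of the best information value for the current decision gives consistency for every positive definite prior, and linear visit rates when optimal actions are unique.

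We have not determined whether boundedness is automatic in case (b) of Theorem 4.1. Singular priors, including those induced by a small set of basis functions, are also outside our analysis.
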